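# Two-Step Estimation of an Additive Model with a Cross-Term and a Known Link Function: A Short Proof of a Corrected Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

I give a short proof of $n^{2/5}$ asymptotic normality for the two-step estimator of Ponomareva (2009). The model has one multiplicative cross-term, twice continuously differentiable components and a known smooth monotone link. Her theorem needs correction: its assumptions cannot all hold, and once they are repaired its expansion and constants are wrong in general. The corrected theorem fixes the scale of the cross-term by a series coefficient. It requires an approximation property of the basis unless an orthogonality condition holds, and its expansion is uniform for Hölder kernels. Counterexamples show that none of these three restrictions can simply be dropped.

## 1 Introduction

A product of two unknown univariate functions is a parsimonious way to let covariates interact in an additive regression. Ponomareva (2009) estimates such a model by the method of Horowitz and Mammen (2004): an undersmoothed series fit, followed by one Newton step toward a local linear fit. Her main result, Theorem 3, asserts a uniform linear expansion, asymptotic normality at the rate $n^{2/5}$ in any dimension, and asymptotic independence across covariates. The argument uses an expansion of the first-step coefficients and nine lemmas, five of which are referred to Horowitz and Mammen for proof. I know of no other argument for this estimator.

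In this paper I derive all three conclusions, in corrected form, from two short lemmas. Two observations make this possible. First, the series fit has so few parameters that Bernstein's inequality and a union bound control every sample average in which it appears. No random matrix of growing size is inverted, and no double sum arises. Second, what remains of the first-step error is one linear functional, and the first-order condition in a single direction evaluates it.

The statement I prove is not the printed one. The printed eigenvalue assumption is never satisfied, and without it the printed conclusion is false. The main reason is that a factor of the cross-term shares its covariate with a main effect, whose estimation error does not average out within the kernel window.

Section 2 describes the model and the estimator. Section 3 states the theorem and compares it with the original. Section 4 gives the implied bandwidth, Section 5 presents the counterexamples, and Section 6 concludes. The Appendix contains the proofs.

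## 2 The Model

Let $X\in[-1,1]^d$, $E[U|X]=0$ and

$$Y=F(g(X))+U,\qquad g(x)=\mu+\sum_{j=1}^d m_j(x^j)+h_1(x^1)h_2(x^2),\tag{1}$$

where $F$ is known. I call the functions $m_j,h_1,h_2$ the *components*.

Without the cross-term, two-step estimators behave as if the other components were known; see Horowitz and Mammen (2004), Wang and Yang (2007), and Gregory, Mammen and Wahl (2016). Liu and Yang (2010) and Lee, Mammen and Park (2012) let several functions share a covariate, but with observed multipliers.

The devices I use are standard. The least squares basic inequality and truncation appear in van de Geer (2000) and Györfi et al. (2002). Evaluating a functional of a sieve estimator through its Riesz representer follows Shen (1997) and Chen, Liao and Sun (2014). The residual $q$ below is the partialling-out of Robinson (1988).

### 2.1 Two-Step Estimator

**Identification.** Each component integrates to zero, and neither $h_1$ nor $h_2$ vanishes identically. Let $p_1,p_2,\ldots$ be orthonormal on $[-1,1]$, each with integral zero. I fix the scale by $\int h_1p_1=\bar h_1\ne0$. Ponomareva fixes $h_1(-1)$ instead, which can destroy the rate (Section 5).

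**Step 1: Series Estimator.** Let $\phi_\theta$ have the form of $g$, with every component in the span of $p_1,\ldots,p_\kappa$. The vector $\theta$ lists the intercept and the coefficients. Its entries range over $[-C_\theta,C_\theta]$, except that the first coefficient of $h_1$ is $\bar h_1$. Let $\tilde\theta$ minimize

$$\sum_i\{Y_i-F(\phi_\theta(X_i))\}^2.\tag{2}$$

Tildes denote the resulting estimates.

**Step 2: Local Linear Estimator.** Each component $\tau$ enters $g$ as $\tau(x^j)z$. Let $\bar z$ be the multiplier of the other component that depends on $x^j$:

| $\tau$ | $h_1$ | $h_2$ | $m_1$ | $m_2$ | $m_j,\ j\ge3$ |
|---|---|---|---|---|---|
| $z$ | $h_2$ | $h_1$ | $1$ | $1$ | $1$ |
| $\bar z$ | $1$ | $1$ | $h_2$ | $h_1$ | $0$ |

Starting at $(b_0,b_1)=(\tilde\tau(u),0)$, take one Newton step for the criterion

$$\sum_i\Big\{Y_i-F\Big(\tilde g(X_i)+\{b_0+b_1(X_i^j-u)-\tilde\tau(X_i^j)\}\tilde z(X_i)\Big)\Big\}^2K\Big(\frac{X_i^j-u}{h}\Big).\tag{3}$$

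The updated intercept is $\hat\tau(u)$. For $\tau=h_1$ this is equation (7) of Ponomareva (2009).

## 3 Results

**Assumption 1.** *The observations are i.i.d. and satisfy (1).*

**Assumption 2.** *The density $f$ of $X$ is positive and continuously differentiable on $[-1,1]^d$. The variance $V(x)=Var(U|X=x)$ is bounded away from zero and infinity, and $E|U|^s\le C^ss!$ for all integers $s\ge2$.*

**Assumption 3.** *The components are twice continuously differentiable. The link is nondecreasing and Lipschitz on $\mathbb R$. On a neighborhood of the range of $g$, $F'>0$ and $F''$ is Hölder continuous.*

**Assumption 4.** *$\sum_{l\le\kappa}p_l^2\le C\kappa$ and $\inf_\theta\|g-\phi_\theta\|_\infty\le C\kappa^{-2}$, the infimum being over unrestricted $\theta$. The intercept $\mu$ and all series coefficients of the components lie in $(-C_\theta,C_\theta)$.*

**Assumption 5.** *$\kappa\asymp n^\alpha$ with $1/4<\alpha<3/10$, and $h=C_hn^{-1/5}$.*

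**Assumption 6.** *$K$ is a symmetric probability density, continuous on $[-1,1]$ and zero elsewhere.*

These conditions allow a wider range of $\kappa$ than the original ones, and any Hölder exponent for $F''$. The interior condition is placed on the true coefficients, as in Horowitz and Mammen (2004). The original restricts $F$ only on the range of $g$, which does not identify the model: with $F=\sin$ and $|g|\le1$, the indices $g$ and $\pi-g$ give the same regression.

I omit Ponomareva's Assumption 4. It bounds from below the eigenvalues of the weighted Gram matrix of $1$, $p_l(x^j)$, $p_l(x^1)h_2$ and $h_1p_l(x^2)$, $l\le\kappa$. This is impossible. If $h_{1\kappa},h_{2\kappa}$ are the truncated series, then $h_{1\kappa}h_2-h_1h_{2\kappa}$ tends to zero in $L^2$, while its coefficient vector does not.

In some cases I need the basis to approximate functions other than the true components. The cosine basis, for example, satisfies the following condition.

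**Condition J.** *Every $C^2$ function $\varphi$ supported in $(-1,1)$ is within $L^2$ distance $C\kappa^{-2}\|\varphi''\|_\infty$ of the span of $1,p_1,\ldots,p_\kappa$.*

Fix a component $\tau(x^j)$. Write $[a](u)$ for the integral of $aF'(g)^2f$ over the other coordinates, at $x^j=u$. Define

$$\rho=[z\bar z]/[\bar z^2]\quad(\rho=0\text{ if }j\ge3),\qquad q=z-\rho(x^j)\bar z,$$

$$D=[z^2],\qquad D_*=[q^2],\qquad \Sigma=[Vq^2],\qquad G=[z^3F''(g)/F'(g)],$$

$$A_K=\int t^2K(t)dt,\qquad B_K=\int K(t)^2dt,\qquad \beta=\frac{A_K}{2}\Big(\tau''+\frac{3(\tau')^2G}{D}\Big).$$

The functions $\rho,D,D_*$ are continuously differentiable. The last two are positive, because neither $h_1$ nor $h_2$ is constant.

**Theorem 1.** *Let Assumptions 1–6 hold, and suppose that either $\rho\equiv0$ or Condition J holds.*

*(a) For every $u\in(-1,1)$,*

$$\hat\tau(u)-\tau(u)=h^2\beta(u)+\frac1{nhD_*(u)}\sum_iK\Big(\frac{X_i^j-u}h\Big)q(X_i)F'(g(X_i))U_i+o_p(n^{-2/5}).$$

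*If $K$ is Hölder continuous on $[-1,1]$, this holds uniformly over $|u|\le1-h$.*

*(b) If $u\in(-1,1)$ is a Lebesgue point of $\Sigma$, then*

$$n^{2/5}\{\hat\tau(u)-\tau(u)\}\xrightarrow{d}N\Big(C_h^2\beta(u),\ \frac{B_K\Sigma(u)}{C_hD_*(u)^2}\Big).$$

*(c) For components of distinct covariates, each satisfying these conditions, the convergence in (b) is joint and the limits are independent. This covers $\hat h_1$ with $\hat h_2$, and $\hat h_1$ with $\hat m_j$ for $j\ne1$.*

Almost every $u$ is a Lebesgue point, and every $u$ is one if $V$ is continuous. Some such qualification is needed because $V$ is defined only almost everywhere.

For comparison, let $S_0,S_1$ be the derivatives of (3) at $(\tau(u),0)$, with the true functions in place of the first-step estimates. The printed expansion is

$$\hat h_1(u)-h_1(u)=\frac{-S_0+(D_1/D_0)S_1}{nhD_0}+o_p(n^{-2/5}).\tag{4}$$

When $\rho\equiv0$, part (a) is exactly (4), with the corrected constants $D_0=2D$ and $D_1=2D'-6h_1'G$. Otherwise (4) can fail for every choice of constants.

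## 4 Bandwidth selection

Integrate the squared mean plus the variance in Theorem 1(b) against a bounded weight $\psi\ge0$. If $\int\psi\beta^2>0$, the result is minimized by

$$C_h=\left(\frac{B_K\int\psi\,\Sigma/D_*^2}{4\int\psi\beta^2}\right)^{1/5}.$$

## 5 Examples

Let $d=2$, $F(s)=s$, $p_l(u)=\cos(l\pi(u+1)/2)$ and $g=p_1(x^1)p_1(x^2)$, with $\bar h_1=1$ and $C_\theta=2$. Let $U=\pm1$ with equal probabilities, independently of $X$. Let $f=(1+\lambda p_1(x^2))/4$, and take $\tau=h_1$. Assumptions 1–4 and Condition J hold.

**Proposition 2.** *Under Assumptions 5 and 6:*

*(a) If $\lambda=1/2$, (4) fails for all nonrandom $D_0(u)\ne0$ and $D_1(u)$.*

*(b) If $\lambda=0$ and the first step is rescaled to satisfy $\tilde h_1(-1)=h_1(-1)$, the second-step error at $u\ne0$ has exact order $\sqrt{\kappa/n}\gg n^{-2/5}$.*

*(c) If $\lambda=1/2$ and $u$ is fixed, the basis can be reordered so that Assumption 4 still holds but $n^{2/5}\{\hat h_1(u)-h_1(u)\}$ has no limit distribution.*

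*(d) If $\lambda=0$, the expansion in Theorem 1(a) is not uniform for some kernel satisfying Assumption 6.*

In this model the printed variance formula equals $B_K/(2C_hh_1'(u))$, which is negative.

## 6 Conclusion

Under the conditions of Theorem 1, the two-step estimator is asymptotically normal at the rate $n^{2/5}$ in any dimension, with independent limits across covariates. Its variance is governed by $q$, the part of the multiplier $z$ that is conditionally orthogonal to $\bar z$.

## 7 Appendix

Write $P_n$ and $P$ for the sample mean and the expectation, and $\|\cdot\|$ for the Lebesgue $L^2$ norm. Put

$$\langle a,b\rangle=P\{F'(g)^2ab\},\qquad W(a)=P_n\{UF'(g)a\},\qquad\delta=\sqrt{\kappa/n}.$$

The norm of this inner product is equivalent to $\|\cdot\|$. The relation $A\lesssim B$ means that, with probability tending to one, $A\le(\log n)^CB$ for all values of the free variables. By Assumption 5, $(nh)^{-1/2}\asymp h^2$, $\kappa h\to\infty$ and, for some $c>0$,

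$$\sqrt n\,\kappa^{-2}+\kappa\delta+\sqrt\kappa\,\delta/h=O(n^{-c}).\tag{5}$$

Say that a nonrandom family of functions of $x$ has *size* $N\ge1$ if it splits into at most $n^{CN}$ classes with the following property. For each class there is a set $\mathcal E$ of measure at most $1/n$, off which any two members differ by at most $1/n$.

Every family below depends on $O(N)$ bounded real parameters. The dependence is Hölder in the supremum norm, with a constant polynomial in $n$, except at the jumps of the kernel. Cutting the parameter set into cubes of side $n^{-C}$, and putting the jumps in $\mathcal E$, shows that such a family has size $N$.

**Lemma 3.** *Over a family of size $N$ that is bounded by $M\ge1$,*

$$|(P_n-P)a|+|P_n(Ua)|\lesssim\|a\|\sqrt{N/n}+MN/n.$$

*Proof:* Let $\bar U=U1\{|U|\le\log^2n\}$. Since $U$ has an exponential moment, $\bar U_i=U_i$ for all $i$ with probability tending to one. Also $|P(\bar Ua)|\le M/n$ for large $n$, and $P(\bar Ua)^2\le C\|a\|^2$.

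Bernstein's inequality states that if $|\xi|\le b$, then $|(P_n-P)\xi|\le\sqrt{2yP\xi^2/n}+by/n$ with probability at least $1-2e^{-y}$. Choose one member $a^*$ of each class. Apply the inequality to $a^*$, $\bar Ua^*$ and $1_{\mathcal E}$, with $y$ a large multiple of $N\log n$. A union bound gives the claim for every $a^*$, and also $P_n1_{\mathcal E}\lesssim N/n$.

Passing from $a^*$ to another member of its class changes the averages by $\lesssim MN/n$, and changes the norm by at most $CM/\sqrt n$. □

Let $T$ be the space of functions

$$v=v_\mu+\sum_jv_{m_j}(x^j)+v_{h_1}(x^1)h_2(x^2)+h_1(x^1)v_{h_2}(x^2),\tag{6}$$

where $v_\mu$ is a constant, each $v_\tau$ is in the span of $p_1,\ldots,p_\kappa$, and $\int v_{h_1}p_1=0$. Averaging over coordinates recovers $v_\mu$ and the $v_{m_j}$. Integrating what remains against $p_1(x^1)$ recovers $\bar h_1v_{h_2}$, and subtraction then gives $v_{h_1}h_2$. Hence

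$$|v_\mu|+\sum_\tau\|v_\tau\|\le C\|v\|,\qquad\text{and so}\qquad\|v\|_\infty\le C\sqrt\kappa\|v\|.\tag{7}$$

The same operations recover the component errors of $\phi_\theta$ from $\phi_\theta-g$. The only change is that the multiplier $h_2$ in (6) becomes $h_2$ plus its error. So, in both the $L^2$ and the supremum norm, the component errors are at most a constant times the norm of $\phi_\theta-g$, once that norm is small.

Let $\theta_0$ list $\mu$ and the first $\kappa$ true coefficients of each component. Let $\tilde v\in T$ have coefficients $\tilde\theta-\theta_0$, and put $\Delta=\tilde g-g$.

**Lemma 4.** *(a) $\Delta$ and every $\tilde\tau-\tau$ have $L^2$ norm $\lesssim\delta$ and supremum norm $o_p(h)$.*

*(b) The quantities $\|\Delta-\tilde v\|$, $\|\tilde\tau-\tau-\tilde v_\tau\|$ and $\sup_{v\in T,\|v\|=1}|\langle\tilde v,v\rangle-W(v)|$ are $o_p(n^{-1/2})$.*

*Proof:* (a) Every $\phi_\theta$ lies in the span of the orthogonal functions $1$, $p_l(x^j)$ and $p_l(x^1)p_{l'}(x^2)$, $l,l'\le\kappa$. On this span $\|\cdot\|_\infty\le C\kappa\|\cdot\|$. Comparison with the approximant in Assumption 4 therefore gives

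$$\|\phi_\theta-g\|_\infty\le C\kappa\|\phi_\theta-g\|+C/\kappa.\tag{8}$$

The projection of $g$ on the span is $\phi_{\theta_0}$. Thus $\phi_{\theta_0}-g$ and its component errors are $O(\kappa^{-2})$ in $L^2$ and $O(1/\kappa)$ uniformly.

Let $\gamma_0=F(\phi_{\theta_0})-F(g)$, and let $\gamma$ be $F(\tilde g)-F(g)$ clipped at $\pm\log^2n$. When all $|U_i|\le\log^2n$, clipping cannot increase a squared residual. Then $P_n(U-\gamma)^2\le P_n(U-\gamma_0)^2$, that is,

$$P_n\gamma^2\le2P_n(U\gamma)+P_n\gamma_0^2-2P_n(U\gamma_0).$$

The last two terms are $o_p(1/n)$ by Markov's and Chebyshev's inequalities. Lemma 3 with $N=\kappa$, applied to $\gamma$ and $\gamma^2$, gives $\|\gamma\|^2\lesssim\delta\|\gamma\|+\delta^2$. So $\|\gamma\|\lesssim\delta$.

By Assumption 3, $|\gamma|\ge c\min(|\Delta|,1)$. With (8),

$$\|\Delta\|\le C\max(1,\|\Delta\|_\infty)\|\gamma\|\lesssim\delta+\kappa\delta\|\Delta\|.$$

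By (5), $\|\Delta\|\lesssim\delta$, and the same bound follows for the component errors and for $\tilde\theta-\theta_0$. The supremum errors are then $\lesssim\sqrt\kappa\,\delta+1/\kappa$, and so are $o_p(h)$.

(b) The function $\tilde\tau-\tau-\tilde v_\tau$ is a truncation error, of norm $O(\kappa^{-2})$. Up to such errors, $\Delta-\tilde v$ equals $(\tilde h_1-h_1)(\tilde h_2-h_2)$, whose norm is $\lesssim\delta^2$. This gives the first two claims.

The true coefficients tend to zero, so they stay a fixed distance from $\pm C_\theta$. Hence $\tilde\theta$ is interior with probability tending to one. For $v\in T$ with $\|v\|=1$, let $v^\dagger$ be (6) with multipliers $\tilde h_1,\tilde h_2$. The first-order condition for (2) in this direction is

$$W(v)+P_n(Ua_1)=P_na_2,$$

where $a_1=F'(\tilde g)v^\dagger-F'(g)v$ and $a_2=\{F(\tilde g)-F(g)\}F'(\tilde g)v^\dagger$.

By (a) and (7), both functions are bounded by $C\sqrt\kappa$ and have norm $\lesssim\sqrt\kappa\,\delta$. Apply Lemma 3 with $N=\kappa$, indexing by $v$ and by those $\theta$ whose supremum errors are at most $h$. It removes $P_n(Ua_1)$ and replaces $P_na_2$ by $Pa_2$, at a cost $\lesssim\sqrt\kappa\,\delta^2$. By Taylor's theorem,

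$$|Pa_2-\langle\Delta,v\rangle|\le C\sqrt\kappa\|\Delta\|^2+C\|\Delta\|\|a_1\|\lesssim\sqrt\kappa\,\delta^2.$$

Since $\sqrt\kappa\,\delta^2=\kappa\delta/\sqrt n$, the third claim follows from (5) and the first claim. □

**Proof of Theorem 1**

Put $t=(x^j-u)/h$ and $k=K(t)/h$, so that $\|k\|\le Ch^{-1/2}$. If $K$ is Hölder, $u$ is one of the parameters and all bounds are uniform over $|u|\le1-h$. Otherwise $u$ is fixed.

*The Newton step.* The remaining parameters are $\theta$, restricted as above, and the starting value $\tilde\tau(u)$, treated as a free number within $h$ of $\tau(u)$. For bounded $a$ indexed in this way, Lemma 3 gives a bound $\lesssim\delta h^{-1/2}$. So by (5),

$$|(P_n-P)(ka)|+|P_n(Uka)|=o_p(h).\tag{9}$$

If $a=O(h)$, applying this to $a/h$ gives $o_p(h^2)$.

Newton's method is unaffected by rescaling the slope, so use the regressor $Z=\tilde z\,(1,t)'$. Let $g+e$ be the argument of $F$ in (3) at the starting point, and let $g+e_0$ be its argument at $b^0=(\tau(u),h\tau'(u))'$. By Lemma 4(a), uniformly on $|t|\le1$,

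$$\begin{aligned}e&=-ht\tau'(u)z+o_p(h),\\ e_0&=\Delta-(\tilde\tau-\tau)(x^j)z-\tfrac12h^2t^2\tau''(u)z+o_p(h^2)=o_p(h).\end{aligned}\tag{10}$$

Put $R=F(g)-F(g+e)$, $w=F'(g+e)^2-(U+R)F''(g+e)$ and $H=P_n(kwZZ')$. The update $\hat b$ satisfies the identity

$$H(\hat b-b^0)=P_n\big(kZ\{(U+R)F'(g+e)+w(e-e_0)\}\big).\tag{11}$$

With $F'$ and $F''$ on the right evaluated at $g$, Taylor's theorem gives

$$\begin{aligned}RF'(g+e)&=-F'^2e-\tfrac32F'F''e^2+o(e^2),\\ F'(g+e)^2-RF''(g+e)&=F'^2+3F'F''e+o(e).\end{aligned}\tag{12}$$

The braces in (11) therefore equal $U\{F'+O(h)\}+\xi$, where $\xi$ does not involve $U$ and

$$\xi=-F'^2e_0+\tfrac32F'F''e^2+o_p(h^2).$$

By (9),

$$H=D(u)\,\mathrm{diag}(1,A_K)+O_p(h),\qquad H(\hat b-b^0)=W(kz(1,t)')+P(kZ\xi)+o_p(h^2).$$

The last right-hand side is $o_p(h)$, so $\hat b-b^0=o_p(h)$. The $O_p(h)$ part of $H$ thus contributes only $o_p(h^2)$. Substituting (10) in the first row gives

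$$D(u)\{\hat\tau(u)-\tau(u)-h^2\beta(u)\}=W(kz)-\langle kz,\Delta-(\tilde\tau-\tau)z\rangle+o_p(h^2).$$

*The first-step error.* Define the nonrandom function $\ell\in T$ by

$$\langle\ell,v\rangle=\langle kz,v-v_\tau z\rangle\quad\text{for all }v\in T.\tag{13}$$

It is linear in $k$, and $\|\ell\|\le C\|k\|$ by (7). Since $\|k\|n^{-1/2}=O(h^2)$, Lemma 4(b) replaces the inner product above by $\langle\ell,\tilde v\rangle$, and then by $W(\ell)$:

$$D(u)\{\hat\tau(u)-\tau(u)-h^2\beta(u)\}=W(kz-\ell)+o_p(h^2).\tag{14}$$

So far only Assumptions 1–6 have been used.

Let $r=kqD(u)/D_*(u)$ and $\omega=kz-r$. Part (a) amounts to $W(\omega-\ell)=o_p(h^2)$. Split $v\in T$ as $v_\tau z+\bar v(x^j)\bar z+v_o$, where $v_o$ collects the constant and the terms of (6) whose components belong to other covariates. Because $[q\bar z]=0$ and $[qz]=D_*$,

$$\langle\ell-\omega,v\rangle=\int k(s)v_\tau(s)\Big\{\frac{D(u)D_*(s)}{D_*(u)}-D(s)\Big\}ds+\langle r,v_o\rangle.$$

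Both terms are $O(\|v\|)$ by (7). In the first, $k=O(1/h)$ and the braces are $O(h)$. In the second, $|r|\le Ck$ and $k$ integrates to one in $x^j$, a variable on which the components in $v_o$ do not depend. So $\ell$ is within $O(1)$ of the projection of $\omega$ on $T$, and

$$\|\omega-\ell\|\le C+C\,\mathrm{dist}(\omega,T).$$

If $\rho\equiv0$, then $\omega=0$. Otherwise $j\le2$ and $\omega=k\{c_1(u)+c_2(u)h_{3-j}+O(h)\}$ with bounded $c_1,c_2$, so it is enough to approximate $k$.

Cut off and mollify $K$ at a scale $\eta$. This gives $K_\eta$ supported in $(-1,1)$, with $|K_\eta''|\le C\eta^{-2}$ and $\|K-K_\eta\|\to0$ as $\eta\to0$. By Condition J, $k$ is within $h^{-1/2}\|K-K_\eta\|+C\kappa^{-2}\eta^{-2}h^{-3}$ of the span of $1,p_1,\ldots,p_\kappa$. Omitting $1$ and $p_1$ costs $O(1)$, since $\int k=1$. Take $\eta^3=\kappa^{-2}h^{-5/2}$, which is $O(n^{-c})$ by (5). In both cases,

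$$h^{1/2}\|\omega-\ell\|\le\varepsilon_n:=C(\|K-K_\eta\|+\eta+h^{1/2})\to0.$$

For fixed $u$, Chebyshev's inequality now gives $W(\omega-\ell)=o_p(h^2)$.

If $K$ is Hölder, $\varepsilon_n$ decays polynomially. Moreover, $\ell$ is Hölder in $u$, since (7) gives $\|\ell_u-\ell_{u'}\|_\infty\le C\sqrt\kappa\|k_u-k_{u'}\|$. Lemma 3 with $N=1$ and $M=C\sqrt{\kappa/h}$ yields $|W(\omega-\ell)|\lesssim(\varepsilon_n+\delta)h^2$ uniformly in $u$. This proves (a).

*The limit distribution.* The variable $n^{2/5}W(kq)$ is a sum of i.i.d. centered terms. Its variance is $n^{-1/5}\int k^2\Sigma$, which tends to $B_K\Sigma(u)/C_h$ at a Lebesgue point. The fourth moments of the terms sum to $O(n^{-7/5}h^{-4})\to0$, so Lyapunov's theorem gives (b).

For kernel weights $k,k^*$ in different covariates, $P(kk^*)=O(1)$. The corresponding covariance is therefore $O(n^{-1/5})$, and the Cramér–Wold device gives (c). □

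**Comparison with (4).** Apply (9) and the first line of (12) with $e=\{\tau(u)-\tau(x^j)\}z$. Up to $o_p(h^2)$,

$$-\frac{S_0}{2nh}=W(kz)+h^2A_K\big(\tau'D'+\tfrac12\tau''D-\tfrac32(\tau')^2G\big),\qquad-\frac{S_1}{2nh}=h^2A_K\tau'D.\tag{15}$$

When $\rho\equiv0$ we have $q=z$, and substitution gives the constants stated after (4).

**Proof of Proposition 2**

Here $\rho=\lambda/2$, $D=1/4$ and $\Sigma=D_*=1/4-\lambda^2/8$.

(a) By (15), the random part of (4) is a multiple of $W(kz)$. By Theorem 1 the true random part is $W(kq)/D_*$. Their joint normal limit has correlation $\sqrt{D_*/D}=\sqrt{7/8}<1$, so they cannot agree up to $o_p(n^{-2/5})$.

(b) Take $v=4h_2(x^2)\sum_{l=2}^\kappa p_l(x^1)$. Then $\langle\tilde v,v\rangle=\tilde h_1(-1)-1$ and $\langle v,v\rangle=4(\kappa-1)$. Lemma 4(b) and Lindeberg's theorem give $\{\tilde h_1(-1)-1\}/\delta\xrightarrow{d}N(0,4)$. The Newton step is scale equivariant, so the rescaled estimator is $\hat h_1(u)/\tilde h_1(-1)$. Its error, divided by $\delta$, tends to $N(0,4h_1(u)^2)$.

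(c) Keep $p_1$ first, so that Assumption 4 holds under any ordering. Let $k_\kappa$ be the projection of $k$ on the span of $1,p_1,\ldots,p_\kappa$. Neither $f$ nor $z$ depends on $x^1$, so $k_\kappa$ can replace $k$ in (13). Hence $\|\ell\|\le C\|k_\kappa\|$.

Suppose $\kappa_0$ functions have been listed. Together with the constant, they contribute at most $\kappa_0+1$ to $\|k_\kappa\|^2$. Choose a large $n$ with $h^{-1/2}>\kappa_0$. Fill the list up to $\kappa(n)$ with frequencies so high that they contribute at most $1$ in total. Then add the omitted frequencies in increasing order, until for some $n'$ the list consists of the first $\kappa(n')$ cosines. Repeat.

Along the sample sizes $n$ we have $\|\ell\|=o(h^{-1/2})$, so (14) gives a normal limit with variance $B_K/(C_hD)$. Along the sizes $n'$, Theorem 1 gives the different variance $B_K/(C_hD_*)$.

(d) Start from a kernel $K_0$ that is Lipschitz on $[-1,1]$, and fix $\epsilon\in(0,1)$. Given $n$, choose $n3^n$ points $u$ in $(-1/2,1/2)$. Let $\varphi$ be an even step function with independent values, uniform on $\{-1,0,1\}$, on the cells of a grid in $[0,1]$.

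The numbers $|X_i^1-u|/h$ are almost surely distinct, so a fine enough grid separates them with probability tending to one. Then, with probability tending to one, some chosen $u$ satisfies

$$\varphi\big((X_i^1-u)/h\big)=\tfrac12\{1+U_i\,\mathrm{sign}\,h_2(X_i^2)\}$$

for every observation in its window. Also $\int K_0\varphi\to0$ in probability. Fix realizations of $\varphi$ with both properties, smooth their jumps on sufficiently small sets, and let $K\propto K_0(1+\epsilon\varphi)$.

At such a point $u$, apply (9) for $K_0$. With $c_0=[\,|h_2|\,]/(2D)>0$, the leading terms in Theorem 1(a) tend to $c_0\epsilon$. By (11), however, $\hat h_1(u)-h_1(u)$ tends to $c_0\epsilon/(1+\epsilon/2)$.

So for arbitrarily large $n$ there is a Lipschitz kernel, within $O(\epsilon)$ of $K_0$, whose remainder exceeds $n^{-2/5}$ at one of finitely many points with probability above $1/2$. For that $n$, the property survives all sufficiently small uniform changes in the kernel. Repeating the construction with rapidly decreasing $\epsilon$ gives a continuous limit kernel that has the property for infinitely many $n$. □
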